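\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kh}{\mathrm{Kh}}

\title{\sffamily\bfseries Trading Dimension for Heads\\ in Single-Layer Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many embedding coordinates do $k$ attention heads need? Rajaraman, Sundaram and Tesfaye proved that $2k+1$ are enough in a one-layer attention-only model with binary output. We study how far this bound can be lowered when extra heads and unbounded precision are allowed.

For additive (token-plus-position) embeddings and every $k\ge2$, the threshold is exactly $2k$. For fixed $k$, some $n$-bit Boolean function is computed by $k$ heads in dimension $2k$ but needs $\Omega(n^{1/4})$ heads in dimension $2k-1$. For unrestricted (joint) embeddings of Boolean inputs, the same lower bound holds in dimension $k-1$, while dimension $\lceil 3k/2\rceil$ always suffices with no extra head. For fixed $k$ the cost of low dimension is polynomial: $O(n^k)$ heads compute every $k$-head function in dimension one.

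Keeping the logit gap, and not just its sign, can cost exponentially more. For fixed $k$, we give a family of $k$-head models for which approximating the gap to arbitrary accuracy almost always takes $2^{(1-d/k)n}/n^{O(d)}$ heads in additive dimension $d<k$, and $2^{(1-2d/k)n}/n^{O(d)}$ heads in joint dimension $d<k/2$.
\end{abstract}

\section{Introduction}

An attention layer can be made larger in two ways: it can be given more heads, or its tokens can be given more coordinates. Rajaraman, Sundaram and Tesfaye~\cite{RST} showed that the second cannot replace the first. Their compactness theorem says that whatever $k$ heads compute with binary output, they compute in dimension $2k+1$.

We ask the converse question. Are those coordinates needed, and can extra heads replace them? Two features of the model make this delicate. Attention weights are exponentials of scores, so a score matrix of low rank can produce a weight matrix of full rank. In addition, the smaller model chooses its own embedding, and at unbounded precision one coordinate has room for all the information in the original vector. A lower bound must show that the heads cannot read that information back.

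\subsection{Summary of Results}

All results concern the one-layer attention-only model of~\cite{RST}, with arbitrary real parameters and $k\ge2$.

\begin{itemize}
\item \textbf{An exact threshold for additive embeddings.} Dimension $2k$ always suffices for $k$ additive heads. For $n\ge Ck^6$, with $C$ an absolute constant, some $n$-bit function with $k$ additive heads needs $\Omega(n^{1/4}/\sqrt k)$ heads in additive dimension $2k-1$ (Theorem~\ref{thm:threshold}).

\item \textbf{Joint embeddings need fewer coordinates.} The same function needs that many heads in joint dimension $k-1$, and has $k$ heads in joint dimension $k+1$. Every $k$-head Boolean function has $k$ heads in joint dimension $\lceil3k/2\rceil$ (Theorem~\ref{thm:joint}).

\item \textbf{Keeping the Boolean function has polynomial cost.} Every $k$-head function is computed in additive dimension one by $O(k^2(2n)^k)$ heads (Theorem~\ref{thm:one}). For fixed $k$, the worst-case cost in any additive dimension below $2k$ is therefore $n^{\Theta(1)}$ heads.

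\item \textbf{Keeping the logit gap has exponential cost.} For fixed $k$, approximating a $k$-head gap to arbitrary accuracy takes $2^{\Theta(n)}$ heads in the worst case, in any additive dimension below $k$ or joint dimension below $k/2$ (Theorems~\ref{thm:one} and~\ref{thm:gap}).
\end{itemize}

The hard Boolean function is obtained by the probabilistic method, and the hard gaps have generic weights. The exponential bound does not apply to Boolean functions or to approximation at a fixed accuracy.

\subsection{Closest Prior Work}

The compactness theorem of~\cite{RST} expresses the least dimension as the least rank of a matrix of scores and values, up to an additive one. It gives no lower bound on that rank. Sanford, Hsu and Telgarsky~\cite{SHT23,SHT24} bound the product of heads, dimension and precision. Kozachinskiy et al.~\cite{Strassen} allow infinite precision and bound the overall size of the model. Such bounds do not separate dimension from head count. Amsel, Yehudai and Bruna~\cite{AYB} prove that low-rank heads can be exponentially less efficient than a full-rank head. Their inputs are given real vectors, whereas here the inputs are bits and the competing model picks the vectors. Section~\ref{sec:related} discusses further work.

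\subsection{Overview of Techniques}

\paragraph{The lookup (Section~\ref{sec:threshold}).} We show that $k$ heads can store $2k$ integers at each position and compare any one of them with a probe. A smaller model has fewer than $2k$ parameters per position. Khovanskii's theorem bounds the behaviors of one position, but applying it to all positions together loses too much, because its exponent is quadratic in the number of exponentials. We avoid this loss by showing that the shared parameters can be pinned down using only a few positions.

\paragraph{The light token (Section~\ref{sec:joint}).} At each position, a head can give almost no weight to one of the two tokens. If that token carries a huge value, its tiny weight can encode a coefficient of the numerator. Several heads can then share one value coordinate.

\paragraph{Derivatives (Section~\ref{sec:below}).} In dimension one, the Taylor coefficients of a head produce the monomials we need. For the exponential lower bound, we vary the target in directions that keep the simulating embedding fixed. The target has exponentially many independent derivatives in those directions, while each simulating head supplies only polynomially many.

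\section{Preliminaries}

\subsection{Inputs and embeddings}

An input $x\in\{0,1\}^n$ is followed by a query token. An embedding $\Phi$ of dimension $d$ assigns $v_{b,i}\in\R^d$ to bit $b$ at position $i$, and $v_?\in\R^d$ to the query. It is \emph{additive} if $v_{b,i}=\tau_b+\pi_i$, and \emph{joint} if unrestricted. We write $\nu$ for the number of parameters per position: $\nu=d$ in the additive regime and $\nu=2d$ in the joint regime.

\subsection{The model}

\begin{definition}
A head is a pair $(\xi_j,\delta_j)$ of vectors in $\R^d$. It gives a token $v$ the \emph{score} $\xi_j\cdot v$, the \emph{weight} $e^{\xi_j\cdot v}$ and the \emph{value} $\delta_j\cdot v$, and returns the weighted average of the values. The \emph{gap} of a $k$-head model is the sum of these averages:
\begin{equation}\label{eq:gap}
\Delta(x)=\sum_{j=1}^k\delta_j\cdot\nabla\Lambda_x(\xi_j),
\qquad
\Lambda_x(\xi)=\log\Bigl(e^{\xi\cdot v_?}+\sum_{i=1}^ne^{\xi\cdot v_{x_i,i}}\Bigr).
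\end{equation}
The model computes $\mathbf 1\{\Delta<0\}$. A function $g:\{0,1\}^n\to\R$ is \emph{approximable} by a class of models if it is a limit of their gaps.
\end{definition}

In the notation of~\cite{RST}, $\xi_j=v_?A_j$, $\delta_j=V_j(w_0-w_1)^\top$, and $\Delta$ is the difference of the two logits. Every pair $(\xi_j,\delta_j)$ arises this way if $v_?\ne0$, which holds in all our constructions. Our lower bounds allow arbitrary pairs and also a constant \emph{bias} added to $\Delta$. They therefore cover an affine read-out and a residual connection. Unused heads and coordinates can be set to zero.

If $g+c$ is approximable for every constant $c$, then the class computes $\mathbf 1\{g<0\}$. Indeed, a small $c>0$ removes all ties without changing the function.

\subsection{Scalar normal form}

The \emph{slopes} of an affine function are its coefficients of $x_1,\dots,x_n$. The next lemma is essentially contained in~\cite{RST,VDRS}.

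\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item[(a)] Every $k$-head gap equals $\sum_jS_j/D_j$, with $S_j,D_j$ affine and $D_j>0$ on the cube. In an additive model, the slopes of each $D_j$ have a common sign.
\item[(b)] Every $k$-head gap is attained by $k$ heads in dimension $2k$, in the same regime.
\item[(c)] If each $D_j$ has positive slopes and a positive constant term, then $\sum_{j=1}^kS_j/D_j$ is an additive $k$-head gap for all affine $S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $D_j$ be the sum of the weights and $S_j$ the weighted sum of the values. Additive slopes are $e^{\xi_j\cdot\pi_i}(e^{\xi_j\cdot\tau_1}-e^{\xi_j\cdot\tau_0})$.

For (b), shift each head's scores so that the query has score $1$. Embed every token as the list of its $k$ scores and $k$ values, and let $\xi_j,\delta_j$ be coordinate vectors. This realizes any table of scores and values with $v_?\ne0$, and it preserves additivity.

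For (c), let $w_i,s_i$ be the slopes of $D_j,S_j$. Give token $(b,i)$ weight $\lambda^bw_i/(\lambda-1)$ and value $s_i/w_i$. These scores and values are additive and produce the right slopes. Give the query weight $D_j(0)-\sum_iw_i/(\lambda-1)$, which is positive for large $\lambda$, and choose its value to match $S_j(0)$.
\end{proof}

\section{The Exact Additive Threshold}\label{sec:threshold}

Lemma~\ref{lem:normal}(b) saves one coordinate over~\cite{RST}. In the additive regime, no further coordinate can be saved, even with many more heads.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $C$ with the following property. For all integers $K\ge k\ge2$ and $n\ge Ck^2K^4$, some $f:\{0,1\}^n\to\{0,1\}$ is computed by $k$ heads in additive dimension $2k$, but not by $K$ heads in additive dimension $2k-1$ or joint dimension $k-1$.
\end{theorem}

\paragraph{The lookup task.} Write $n=N+2k+2m$ and $M=2^m$. A \emph{valid input} $\langle i,a,t\rangle$ has three fields. The \emph{row} $i\in[N]$ and the \emph{column} $a\in[2k]$ are one-hot encoded. The \emph{probe} $t\in\{0,\dots,M-1\}$ is given by its $m$ binary digits followed by their complements. A model \emph{solves} a table $T\in\{0,\dots,M-1\}^{N\times2k}$ if it outputs $\mathbf 1\{t>T_{i,a}\}$ on every valid input.

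We first find a table that no small model solves. We then solve every table with $k$ additive heads. The function computed by that solution on the whole cube is the $f$ of Theorem~\ref{thm:threshold}.

\subsection{Lower bound: fewer than $2k$ parameters per position do not suffice}

An \emph{exponential polynomial} of degree $\beta$ on $\R^v$ is a polynomial of total degree at most $\beta$ in the coordinates and in $e^{Q_1},\dots,e^{Q_q}$, where each $Q_i$ is a polynomial of degree at most two. Its partial derivatives have degree $\beta+1$. We use the following consequence of Khovanskii's B\'ezout bound for Pfaffian functions.

\begin{theorem}[Khovanskii~\cite{Kh}]\label{thm:kh}
A system of $v$ exponential polynomial equations of degree $\beta$ on $\R^v$, with $q$ exponentials in total, has at most
\[
\Kh(v,q,\beta):=2^{q^2}\bigl(v(\beta+2)\bigr)^{v+q}
\]
solutions at which its Jacobian is nonsingular.
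\end{theorem}

The next lemma treats shared parameters $g$ separately from the parameters $y$ of one position.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $F_1,\dots,F_L$ be exponential polynomials of degree $\beta\ge2$ in $(g,y)\in\R^p\times\R^\nu$. Suppose they use $q_0$ exponentials that depend on $g$ alone, and $q$ others. Fix $\Sigma\subseteq\{\pm1\}^L$ and put
\[
\Sigma(g)=\{\sigma\in\Sigma:\ \text{some $y$ has }\sigma_cF_c(g,y)>0\text{ for all }c\in[L]\}.
\]
\begin{enumerate}
\item[(a)] For every $g$, $|\Sigma(g)|\le(2L+1)^\nu\,\Kh(2\nu,q,\beta+2)$.
\item[(b)] There is $\Gamma\subset\R^p$ such that every $\Sigma(g)$ is contained in $\Sigma(g')$ for some $g'\in\Gamma$, and
\[
|\Gamma|\le\bigl((L+1)|\Sigma|+1\bigr)^{v}\,\Kh(2v,q_0+pq,\beta+2),\qquad v=p(\nu+1).
\]
\end{enumerate}
\end{lemma}

\noindent\emph{The proof is in Appendix~\ref{app:proofs}.}

\begin{lemma}\label{lem:hard}
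There are absolute constants $c_1,c_2$ such that, for $K\ge k\ge2$, $m=2c_1K^2$ and $N\ge c_2k^2K^4$, some table is solved by no $K$-head model of additive dimension $2k-1$ or joint dimension $k-1$.
\end{lemma}

\begin{proof}
Fix one of the two regimes. In both, $\nu\le2k-1$.

\medskip\noindent\textbf{Step 1: Split the parameters.}
Let $y_i\in\R^\nu$ be the parameters of the $i$th row position, namely $\pi_i$ or $(v_{0,i},v_{1,i})$. Let $g$ list the following:
\begin{itemize}
\item the heads, the bias and, in the additive regime, $\tau_0$ and $\tau_1$;
\item the embeddings of the $4(k+m)$ column and probe tokens;
\item for each head, the total contributions $S_j^0,D_j^0$ of the query and an all-zero row field.
\end{itemize}
Then $g$ has $p=O(km)$ entries, independently of $N$. On input $\langle i,a,t\rangle$,
\[
D_j=D_j^0+e^{\xi_j\cdot v_{1,i}}-e^{\xi_j\cdot v_{0,i}}+\sum_u e^{\xi_j\cdot u},
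\]
where $u$ ranges over the column and probe tokens present. The formula for $S_j$ has $S_j^0$ in place of $D_j^0$ and multiplies each exponential by the token's value. Hence $\Delta\prod_jD_j=F_{a,t}(g,y_i)$ for an exponential polynomial $F_{a,t}$ that does not depend on $i$. These polynomials satisfy the hypotheses of Lemma~\ref{lem:cover} with
\[
L=2kM,\qquad\beta=K+2,\qquad q=2K,\qquad q_0=4K(k+m).
\]
Each possible row $(T_a)_{a\in[2k]}$ has its own sign vector $(\operatorname{sign}(T_a-t+\frac12))_{a,t}$. Let $\Sigma$ consist of these $M^{2k}$ vectors. If a model solves $T$, raise its bias slightly to remove ties. The sign vectors of all $N$ rows then lie in $\Sigma(g)$.

\medskip\noindent\textbf{Step 2: Bound one row.}
Since $k\le K$, Lemma~\ref{lem:cover}(a) gives $|\Sigma(g)|\le M^{2k-1}2^{c_1K^2}$ for an absolute integer $c_1\ge1$. With $m=2c_1K^2$, a uniformly random row lies in a given $\Sigma(g)$ with probability at most $2^{-m/2}$.

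\medskip\noindent\textbf{Step 3: Take a union bound.}
In Lemma~\ref{lem:cover}(b) we have $v=O(k^2m)$ and $q_0+pq=O(kKm)$, so
\[
\log_2|\Gamma|=O(k^3m^2+k^2K^2m^2)=O(k^2K^2m^2).
\]
A uniformly random table is solvable with probability at most $|\Gamma|2^{-Nm/2}$. This is below $1/2$ once $N$ exceeds a large constant multiple of $k^2K^2m=O(k^2K^4)$. Some table therefore defeats both regimes.
\end{proof}

\subsection{Matching upper bound: $k$ heads store $2k$ numbers per position}

\begin{lemma}\label{lem:lookup}
For $k\ge2$, every table is solved by $k$ heads in additive dimension $2k$, with all denominator slopes positive.
\end{lemma}

\begin{proof}
Let $\Psi(S,D)=\sum_jS_j/D_j$ on $\R^k\times(0,\infty)^k$. We choose $2k$ zeros of $\Psi$. For $a\in[k]$, with the indices of the basis vectors taken modulo $k$, put
\[
z^a=\bigl(0,\ (a+j)_{j\in[k]}\bigr),\qquad
z^{k+a}=\bigl(2\mathbf e_a-4\mathbf e_{a+1},\ \mathbf 1+\mathbf e_{a+1}\bigr).
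\]
At $z^a$, the $S$-gradient is $(1/(a+j))_j$ and the $D$-gradient is zero. At $z^{k+a}$, the $D$-gradient is $-2\mathbf e_a+\mathbf e_{a+1}$. The matrix of all $2k$ gradients is thus block triangular, with one Cauchy block and one strictly diagonally dominant block. It is invertible.

On valid inputs, each $T_{i,a}-t+\frac12$ is an affine function of the row and probe bits. So there is an affine map $h$ from those bits to $\R^{2k}$ with
\[
\nabla\Psi(z^a)\cdot h=T_{i,a}-t+\tfrac12\qquad\text{for every }a\in[2k].
\]
Let $\chi_1,\dots,\chi_{2k}$ be the column bits and set $(S,D)=\sum_a\chi_az^a+\eps h$. On a valid input, $\Psi(S,D)=\eps(T_{i,a}-t+\frac12)+O(\eps^2)$. This has the required sign for small $\eps>0$.

It remains to make the denominators admissible. Let $\omega$ count the ones in the row and probe fields, and let $\chi=\sum_a\chi_a$. Add
\[
\tfrac12(1-\chi)+\eps B\bigl(\omega-(m+1)\chi\bigr)
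\]
to each $D_j$. This term vanishes on valid inputs. A large $B$ makes the row and probe slopes positive. For small $\eps$, the constant term and the column slopes are at least $\frac12-O(\eps)>0$. Now apply parts (c) and (b) of Lemma~\ref{lem:normal}.
\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:lookup} prove Theorem~\ref{thm:threshold}.

\begin{remark}[An explicit table]
Step 2 alone defeats the table that lists all $M^{2k}$ rows. For fixed $k$, this explicit task needs $\Omega(\sqrt{\log n})$ heads in additive dimension $2k-1$ or joint dimension $k-1$.
\end{remark}

\section{Compactness for Joint Embeddings}\label{sec:joint}

A joint embedding has twice as many parameters per position, which is why Theorem~\ref{thm:threshold} only reaches dimension $k-1$ there. The extra parameters can really be used.

\begin{theorem}\label{thm:joint}
Every Boolean function computed by $k$ heads is computed by $k$ heads in joint dimension $\lceil3k/2\rceil$. Joint dimension $k+2$ suffices if the original model is additive, and $k+1$ suffices if all its denominator slopes are positive.
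\end{theorem}

\begin{proof}
We approximate $\sum_jS_j/D_j+c$ for an arbitrary constant $c$. After a small perturbation, all slopes $w_{j,i}$ of the $D_j$ are nonzero. In the additive case we keep a common sign within each head. Let $s_{j,i}$ be the slopes of $S_j$, and put $\varrho_{j,i}=s_{j,i}/w_{j,i}$ and $\mu_j=\min_xD_j(x)>0$. For head $j$, the \emph{heavy} token at position $i$ is bit $1$ if $w_{j,i}>0$ and bit $0$ otherwise. The other token is \emph{light}.

\medskip\noindent\textbf{Groups.}
In general, split the heads into $\lceil k/2\rceil$ groups of size at most two. In the two special cases, group them by the sign of their slopes. A position is \emph{agreeing} for a group if all its heads have the same heavy token there. At any other position, the group is a pair with opposite heavy tokens. We use one score coordinate per head and one value coordinate per group, which gives the stated dimensions.

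\medskip\noindent\textbf{Weights and values.}
Let $x^j$ be the input that is heavy for head $j$ at the agreeing positions of its group and light elsewhere. Define $\gamma_j$ by
\[
\mu_jU=S_j(x^j)+\gamma_jD_j(x^j),
\]
with $U$ so large that $\varrho_{j,i}+\gamma_j>0$ for all $i,j$. The query has value $U$ in every group. Head $j$ gives weight $\mu_j$ to the query and weight $|w_{j,i}|$ to its heavy token at position $i$. The remaining entries depend on a parameter $R$.
\begin{itemize}
\item At an agreeing position, the heavy token has value $0$ and the light token has value $-R$. Head $j$ gives the light token weight $|w_{j,i}|(\varrho_{j,i}+\gamma_j)/R$.
\item At any other position, the heavy token of head $j$ has value $\varrho_{j,i}+\gamma_j$. Each head gives its light token weight $1/R$.
\end{itemize}

\noindent\textbf{The limit.}
As $R\to\infty$, the denominator of head $j$ tends to $D_j$. At both kinds of position, replacing the light token by the heavy one raises the limiting numerator by $|w_{j,i}|(\varrho_{j,i}+\gamma_j)$. That numerator therefore has the slopes of $S_j+\gamma_jD_j$. Both equal $\mu_jU$ at $x^j$, so they coincide. The gap tends to $\sum_jS_j/D_j+\sum_j\gamma_j$.

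Translating one value coordinate of all tokens changes the constant to $c$. Translating one score coordinate leaves the gap unchanged and ensures $v_?\ne0$.
\end{proof}

\section{The Cost in Heads Below the Threshold}\label{sec:below}

\subsection{Upper bound: dimension one}

\begin{theorem}\label{thm:one}
For $k\ge2$, every multilinear polynomial of degree at most $k$ is approximable by $O(k^2(2n)^k)$ heads in additive dimension one. Consequently, that many heads compute every $k$-head Boolean function in additive dimension one. Every real function on the cube is approximable there by $O(n^22^n)$ heads.
\end{theorem}

\begin{proof}
Choose integers $c_1,\dots,c_n\in[0,B)$ such that, for every set $E\subseteq[n]$ of size $r\le k$, no other multiset of $r$ indices has the same sum. By Bose and Chowla~\cite{BC}, for each prime $P$ there are $P$ integers in $[0,P^k)$ whose sums over $k$-element multisets are distinct. Hence $B=(2n)^k$ suffices. For $k=n$ we may take $c_i=2^{i-1}$ and $B=2^n$.

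Put $a_i=kB+c_i$ and $K=k(k+1)B$. A sum of $r\le k$ of the $a_i$ lies in $[rkB,(r+1)kB)$, and a longer sum is at least $K$. Use the additive embedding $v_?=1$ and $v_{b,i}=1+a_i+K(1-b)$. With $z=e^\xi$,
\[
\Lambda_x'(\xi)=\phi_x(z):=1+z\frac{d}{dz}\log\Bigl(1+\sum_iz^{a_i+K(1-x_i)}\Bigr).
\]
The function $\phi_x$ is analytic at $0$ and has constant term $1$. For $1\le|E|=r\le k$ and $a_E=\sum_{i\in E}a_i<K$, expanding the logarithm shows that the coefficient of $z^{a_E}$ is
\[
(-1)^{r-1}(r-1)!\,a_E\prod_{i\in E}x_i.
\]
So every polynomial of degree at most $k$ is a fixed linear combination of the first $K$ Taylor coefficients of $\phi_x$.

Interpolate $\phi_x$ at $\eps,2\eps,\dots,K\eps$. The coefficients of the interpolant converge to those Taylor coefficients as $\eps\to0$. They are linear combinations of the $\phi_x(j\eps)$, with weights independent of $x$. Thus $K$ heads with $\xi_j=\log(j\eps)$ suffice.

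Finally, a $k$-head gap has the sign of $\Delta\prod_jD_j$, which has degree at most $k$.
\end{proof}

\subsection{Lower bound: keeping the gap takes exponentially many heads}

Clearing denominators preserves only the sign. We now show that the gap itself has no comparably cheap simulation.

Let $m=\lceil\log_2(kn)\rceil<n$ and $N=n-m$. Read an input as $(x,t)$, where $x\in\{0,1\}^N$ and $t\in\{0,\dots,2^m-1\}$ is written in binary. For $w\in(0,1/N)^{k\times N}$, with rows $w_j$, define
\[
G_w(x,t)=\sum_{j=1}^k\frac1{t+j+w_j\cdot x}.
\]
By Lemma~\ref{lem:normal}, this is the gap of $k$ heads in additive dimension $2k$.

\begin{theorem}\label{thm:gap}
For Lebesgue-almost every $w$, the following holds in both regimes. If $G_w$ is approximable by $K\ge1$ heads in dimension $d$, with $\nu<k$, then
\[
K\ \ge\ \frac{2^{(1-\nu/k)n}}{16kn\binom{n+d}{d}}.
\]
\end{theorem}

The approximating parameters may diverge, so we need a justification for differentiating the limit. Call a set or map \emph{definable} if it is first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$. This structure is o-minimal~\cite{Wilkie}. We use four standard consequences~\cite{vdD}: definable choice, $C^s$ cell decomposition, the existence of one-sided limits in $[-\infty,\infty]$, and the fact that a definable set with empty interior is nowhere dense and null.

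\begin{lemma}[Generic convergence]\label{lem:generic}
Let $U$ be an open box and $s\ge1$. Each statement below holds after passing to a smaller nonempty open box $U$ and a smaller $\eps_0>0$.
\begin{enumerate}
\item[(a)] A given definable map $h(w,\eps)$ on $U\times(0,\eps_0)$ is $C^s$. In particular, it is constant if its range is finite.
\item[(b)] If $h$ is also bounded, then it converges as $\eps\to0$ to a $C^s$ map $h_0$, and its $w$-derivatives of order at most $s$ converge pointwise to those of $h_0$.
\end{enumerate}
\end{lemma}

\noindent\emph{The proof is in Appendix~\ref{app:proofs}.}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix the regime, $K$ and $d$; there are countably many choices. The set of $w$ for which $G_w$ is approximable is definable. It is null unless it contains an open box $U$, so we assume that it does and derive the bound. An embedding has at most $\nu(n+3)$ parameters. Put $\rho=kN-\nu(n+3)$, so that
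\begin{equation}\label{eq:rho}
2^{\rho/k}\ge2^{(1-\nu/k)n-m-3}\ge\frac{2^{(1-\nu/k)n}}{16kn}.
\end{equation}
If $\rho\le0$ there is nothing to prove, so assume $\rho>0$.

\medskip\noindent\textbf{Step 1: Find directions that fix the embedding.}
For each $(w,\eps)$, choose definably a model whose gap $\Delta^\eps(w)\in\R^{2^n}$ is within $\eps$ of $G_w$. By Lemma~\ref{lem:generic}(a), we may assume that its embedding $\Phi^\eps(w)$, its heads and its bias are $C^n$. The differential of $w\mapsto\Phi^\eps(w)$ has a kernel of dimension at least $\rho$.

Every $\rho$-dimensional subspace has a basis with entries in $[-1,1]$ that restricts to the identity on some set $I$ of $\rho$ coordinates. To obtain it, choose a minor of largest absolute value and apply Cramer's rule. By definable choice and Lemma~\ref{lem:generic}(a), we obtain a fixed $I\subseteq[k]\times[N]$ of size $\rho$ and bounded vector fields $X_a^\eps$, $a\in I$, such that
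\[
X_a^\eps\Phi^\eps=0,\qquad X_a^\eps w_b=\mathbf 1\{a=b\}\quad(a,b\in I).
\]
By Lemma~\ref{lem:generic}(b), we may assume that $X_a^\eps\to X_a$ and $\Delta^\eps(w)\to G_w$, together with their derivatives up to order $n$.

Some head $j$ owns a subset $I_j\subseteq I$ of size $r\ge\rho/k$. We identify $I_j$ with a set of input positions, so $r\le N<n$. For $E\subseteq I_j$, let $X_E$ be the composition of the $X_a$, $a\in E$, in increasing order, and define $X_E^\eps$ likewise. We evaluate all derivatives at one point $w\in U$.

\medskip\noindent\textbf{Step 2: The target has $2^r$ independent derivatives.}
Suppose $\sum_Ec_EX_EG_w=0$, and fix $x$ supported on $I_j$. Then $X_a(w_j\cdot x)=x_a$ throughout $U$. Hence $X_E$ sends the $j$th term of $G_w$ to
\[
\frac{(-1)^{|E|}|E|!\prod_{a\in E}x_a}{(t+j+w_j\cdot x)^{|E|+1}}.
\]
Every other term $j'$ is sent to a proper rational function of $t$ whose only possible pole is $-j'-w_{j'}\cdot x$, of order at most $r+1$. These $k$ poles are distinct, since $0\le w_{j'}\cdot x<1$.

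The combination is therefore a rational function of $t$ whose numerator has degree less than $k(r+1)\le2^m$. It vanishes at $2^m$ points, so it vanishes identically. Its principal part at the $j$th pole gives $\sum_{|E|=s}c_E\prod_{a\in E}x_a=0$ for each $s$. This holds for every $x$ supported on $I_j$, so all $c_E$ are zero.

Linear independence is an open condition. The $2^r$ vectors $X_E^\eps\Delta^\eps$ are thus independent for small $\eps$.

\medskip\noindent\textbf{Step 3: Each simulating head supplies few derivatives.}
For a multi-index $\alpha\in\mathbb N^d$ and a head $l$, let $H_{l,\alpha}\in\R^{2^n}$ list the values of $\partial^\alpha\Lambda(\xi_l)$ over all inputs. Since $X_a^\eps\Phi^\eps=0$ throughout $U$, the chain rule gives
\[
X_a^\eps H_{l,\alpha}=\sum_{i=1}^d(X_a^\eps\xi_{l,i})\,H_{l,\alpha+\mathbf e_i},
\]
with coefficients independent of the input. By~\eqref{eq:gap} and the product rule, every $X_E^\eps\Delta^\eps$ lies in the span of the all-ones vector and the $H_{l,\alpha}$ with $1\le|\alpha|\le r+1\le n$. Hence $2^r\le K\binom{n+d}{d}$, and~\eqref{eq:rho} completes the proof.
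\end{proof}

\section{Conclusion}

For $k\ge2$ additive heads, the compactness bound of~\cite{RST} can be lowered by exactly one. For fixed $k$, removing the next coordinate raises the worst-case head count from a constant to a power of $n$. Three questions remain open.

\paragraph{The joint constant.} The worst-case joint dimension of $k$-head Boolean functions lies between $k$ and $\lceil3k/2\rceil$. We have determined it to within two only for functions computed by $k$ additive heads.

\paragraph{The polynomial.} For fixed $k$, the cost below the additive threshold lies between $\Omega(n^{1/4})$ and $O(n^k)$. Does the exponent grow with $k$ when the dimension is constant?

\paragraph{The onset of exponential cost.} Theorem~\ref{thm:gap} varies only the $k$ denominators. Is the gap already exponentially expensive in additive dimension $2k-1$?

\section{Related Work}\label{sec:related}

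\paragraph{Head complexity.} Hsu~\cite{Hsu} proves head lower bounds for parity. Hsu and Xu~\cite{HX} and Viswanathan et al.~\cite{VDRS} determine the head complexity of symmetric functions. The latter also characterize additive heads as ratios of affine functions, with the dimension unrestricted.

\paragraph{Small dimension.} Bhojanapalli et al.~\cite{BYRRK} identify a rank bottleneck in individual heads. Dana, Pydi and Chevaleyre~\cite{DPC} memorize arbitrary labels in dimension two, with a number of heads linear in the number of examples. The last sentence of Theorem~\ref{thm:one} is a dimension-one variant of their result.

\paragraph{Techniques.} Counting sign patterns goes back to Warren~\cite{Warren}, and Alon, Frankl and R\"odl~\cite{AFR} use such counts to bound the dimension of geometric representations. Lemma~\ref{lem:cover}(a) is the standard combination of this method with Khovanskii's theorem. Karpinski and Macintyre~\cite{KM} used that combination for sigmoid networks, and Dooley et al.~\cite{Dooley} for transformers. Part (b) is related to the bounds of Basu and Vorobjov~\cite{BV} on the fibres of definable maps. Theorem~\ref{thm:gap} adapts the partial derivative method of Nisan and Wigderson~\cite{NW}, with derivatives taken in the weights of the target.

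\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{The covering lemma}

We use the parametric form of Sard's theorem~\cite{GP}. Suppose a smooth system depends on parameters, and its differential in the parameters is onto. Then for almost all parameter values, its differential in the unknowns is onto at every solution. Only finitely many systems occur below, so one choice of parameters serves them all.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
\emph{Part (a).} Fix $g$ and a witness $y$ for each $\sigma\in\Sigma(g)$. Choose numbers $\alpha_{c,\pm}>0$ below all the margins of these witnesses, and a point $y_0$. For each $\sigma\in\Sigma(g)$, minimize $\frac12\|y-y_0\|^2$ on the nonempty closed set where $\sigma_cF_c\ge\alpha_{c,\sigma_c}$ for all $c$. A minimizer determines $\sigma$.

For almost all $\alpha$, the active constraints have independent gradients. They therefore form a set $J$ of size at most $\nu$, and there are Lagrange multipliers with
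\[
\sigma_cF_c=\alpha_{c,\sigma_c}\quad(c\in J),\qquad y-\sum_{c\in J}\lambda_c\sigma_c\nabla_yF_c=y_0.
\]
This square system has degree $\beta+2$, at most $2\nu$ unknowns and $q$ exponentials. For almost all $(\alpha,y_0)$, its solutions are nonsingular. There are at most $(2L+1)^\nu$ such systems, and Theorem~\ref{thm:kh} gives the bound.

\medskip\noindent\emph{Part (b).} \textbf{Step 1: Perturb the constraints.}
Only finitely many distinct sets $\Sigma(g)$ occur. For each, fix one $g$ and a witness for every member. Choose $R>0$ exceeding the squared norms of all these witnesses. For $\sigma\in\Sigma$ and $c\in\{0,\dots,L\}$, put
\[
H_{\sigma,c}(g,y)=\sigma_cF_c(g,y)-\alpha_{\sigma,c}-\eta_{\sigma,c}\cdot y,
\qquad\text{where }\sigma_0F_0:=R-\|y\|^2.
\]
Take $0<\alpha_{\sigma,c}<1$ small and $\|\eta_{\sigma,c}\|<\alpha_{\sigma,c}/(R+1)$. These conditions describe a nonempty open set of parameters. The chosen witnesses satisfy $H_{\sigma,c}\ge0$. Conversely, $H_{\sigma,0}\ge0$ forces $\|y\|\le R+1$, and then $H_{\sigma,c}\ge0$ forces $\sigma_cF_c>0$.

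\medskip\noindent\textbf{Step 2: Choose representatives.}
Fix a point $g_0$. For each set $\Sigma'$ of the form $\Sigma(g)$, minimize $\frac12\|g'-g_0\|^2$ over all $(g',(y_\sigma)_{\sigma\in\Sigma'})$ that satisfy $H_{\sigma,c}(g',y_\sigma)\ge0$ for all $\sigma\in\Sigma'$ and all $c$. The feasible set is nonempty, closed and bounded in the $y_\sigma$, so a minimizer exists. It satisfies $\Sigma'\subseteq\Sigma(g')$. Let $\Gamma$ contain one such $g'$ for each $\Sigma'$.

\medskip\noindent\textbf{Step 3: Keep at most $p$ witnesses.}
For almost all $(\alpha,\eta)$, the active constraints have independent gradients. So there are multipliers, supported on the active constraints, with
\begin{equation}\label{eq:kkt}
\sum_c\lambda_{\sigma,c}\nabla_yH_{\sigma,c}=0\quad\text{for each }\sigma,
\qquad
g'-g_0=\sum_\sigma\Bigl(\sum_c\lambda_{\sigma,c}\nabla_gH_{\sigma,c}\Bigr).
\end{equation}
The parenthesized vectors lie in $\R^p$, so $g'-g_0$ is a linear combination of at most $p$ of them. Rescaling the multipliers of one $\sigma$ preserves its equation on the left. We may therefore assume that at most $p$ of the $\sigma$ have a nonzero multiplier. Let $J$ be the set of pairs $(\sigma,c)$ with $\lambda_{\sigma,c}\ne0$. Their constraints have independent gradients and involve at most $p+p\nu=v$ variables, so $|J|\le v$.

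\medskip\noindent\textbf{Step 4: Count.}
Take the equations $H_{\sigma,c}=0$ for $(\sigma,c)\in J$, together with~\eqref{eq:kkt} restricted to $J$. They form a square system in $g'$, the remaining $y_\sigma$ and the nonzero multipliers. It has degree $\beta+2$, at most $2v$ unknowns and at most $q_0+pq$ exponentials.

On the open set where all its multipliers are nonzero, its differential in $(\alpha,\eta,g_0)$ is onto. Indeed, $\eta$ moves the left-hand equations of~\eqref{eq:kkt} freely, $\alpha$ moves only the equations $H_{\sigma,c}=0$, and $g_0$ moves only the right-hand equation. For almost all parameters, every solution in that open set is therefore nonsingular. There are at most $((L+1)|\Sigma|+1)^v$ choices of $J$, and Theorem~\ref{thm:kh} bounds the number of points $g'$ arising from each.
\end{proof}

\subsection{Generic convergence}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
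For (a), take a cell decomposition of the domain such that $h$ is $C^s$ on each cell. Over an open cell of $U$, the lowest band has the form $\{0<\eps<\psi(w)\}$, with $\psi$ continuous and positive. It contains a smaller product of the required form.

For (b), treat one component of $h$ at a time. The limit $h_0$ exists and is definable, so it is $C^s$ on a smaller box. Subtracting it, we may assume $h\to0$ pointwise. A first partial derivative $\partial_ih$ has a definable pointwise limit $\ell(w)\in[-\infty,\infty]$.

Suppose $\{\ell\ne0\}$ has interior. After shrinking the box and possibly negating $h$, we have $\ell>c$ for a constant $c>0$. Apply (a) to the indicator of $\{\partial_ih>c\}$. It is constant on a smaller product, and it equals $1$ there because $\ell>c$. The mean value theorem then gives $h(w+\theta\mathbf e_i,\eps)-h(w,\eps)\ge c\theta$ for a fixed $\theta>0$ and all small $\eps$. This contradicts $h\to0$.

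So $\{\ell\ne0\}$ is nowhere dense, and $\partial_ih\to0$ on a smaller box. The argument used only pointwise convergence to zero, so it can be repeated for each of the finitely many derivatives of order at most $s$.
\end{proof}

\end{document}
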